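# Optimal bias after matching or re-weighting with nonnegative weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng, Smith and Miratrix (2025) study inference on the average treatment effect on the treated for matching estimators with general convex weights. Their limit theorem is centered at an unobserved bias term, which they drop when there are at most two covariates. This paper determines how far a good choice of weights can relax that restriction.

We assume unknown covariate densities bounded above and below on $[0,1]^k$, a control response surface of Hölder smoothness $s\ge2$, and $n_C\asymp n_T^r$ controls for $n_T\le n_C$ treated units. Among nonnegative control weights computed without outcomes, the smallest worst-case conditional bias has exact order
$$n_C^{-2/k}\,n_T^{-(s-2)/k}.$$
Some such weighting rule is $\sqrt{n_T}$-consistent throughout the model if and only if $k\le4r+2s-4$. Above this dimension, each rule fails under a single data generating process that does not change with the sample size. Signed weights are known to reach $k\le2rs$.

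The optimal order is attained by matching each treated unit to at most $k+1$ controls at the nearest-neighbor scale. When $r>1$ and $k<4r+2s-4$, and under standard moment conditions, the variance estimator of Meng et al. then gives valid confidence intervals without bias correction.

## 1 Introduction

Most matching and weighting methods estimate a counterfactual mean by a nonnegative combination of control outcomes, with weights fixed before the outcomes are seen. Such estimators are easy to interpret and avoid extrapolation. With continuous covariates they are also biased, and a correct standard error is of little use unless this bias is negligible.

Abadie and Imbens (2006) showed that nearest-neighbor matching on $k$ covariates has conditional bias $O_p(n_C^{-1/k})$. With more smoothness, including smoothness of the control density, the order improves to $n_C^{-2/k}$ (Abadie and Imbens, 2006; Viel et al., 2025). For groups of comparable size, Jin (2026) proved that optimal pair matching has negligible bias for $k\le3$ and can fail for $k\ge4$. Kernel optimal matching reaches the parametric rate when the response surface lies in the kernel's Hilbert space (Kallus, 2020), which for Sobolev kernels requires $s>k/2$. Holzmann and Meister (2024) obtained bias $n_C^{-s/k}$ from local polynomials, whose weights can be negative. These bias rates concern particular procedures.

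Meng et al. (2025) consider a whole class. They allow arbitrary convex weights on matched sets of radius about $n_C^{-1/k}$, let the control pool grow as $n_T^r$, and also apply their method to balancing weights. Their central limit theorem subtracts the bias, and they state a version without this subtraction for $k\le2$. We ask what the best member of their class can achieve, and whether nonlocal re-weighting can do better.

We give three results, under the assumptions of Section 2.1.

- **A lower bound for all nonnegative weights.** The worst-case conditional bias is at least of order $n_C^{-2/k}n_T^{-(s-2)/k}$. A large control pool therefore helps with the first two derivatives of the response surface, and further derivatives pay off only at the resolution of the treated sample. The same exponent bounds the expected absolute bias when the response surface is fixed before the covariates are drawn.

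- **A local matching rule that attains the bound.** The rule belongs to the class of Meng et al. and uses at most $k+1$ controls per treated unit. Together with the lower bound, it shows that nonnegative weights can be $\sqrt{n_T}$-consistent throughout the model exactly when $k\le4r+2s-4$.

- **Inference without bias correction.** For $r>1$ and $k<4r+2s-4$, the rule is asymptotically normal when studentized by the total variance estimator of Meng et al.

At $r=1$ or $s=2$, our rate equals the signed rate $n_C^{-s/k}$. When $r>1$ and $s>2$, it is polynomially slower. This contrasts with kernel quadrature, where Neumayer et al. (2026) show that positive rules satisfy the same universal error bound as signed rules. Their nodes can be chosen to suit the target measure. Here the nodes are the controls, and the target is seen only through a much sparser sample.

## 2 Problem Setup

### 2.1 Model

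Let $\mathcal T$ and $\mathcal C$ index the $n_T$ treated and $n_C$ control units. Unit $i$ has treatment $Z_i$, outcome $Y_i$, and covariates $X_i\in\mathbb X=[0,1]^k$. The *design* $\mathbf X$ consists of all covariates and treatment labels.

Fix $k\ge1$, $s\ge2$ and $\kappa>1$, and put $d=\lceil s\rceil-1$. The Hölder ball $\mathcal H^s$ consists of the functions on $\mathbb X$ whose partial derivatives of orders $0,\dots,d$ are bounded by one, and whose derivatives of order $d$ are $(s-d)$-Hölder with constant one.

**Assumption 1 (Support and overlap).** The treated and control covariates have densities $p_1$ and $p_0$ with $1/\kappa\le p_0,p_1\le\kappa$ on $\mathbb X$.

**Assumption 2 (Sampling).** The two groups are independent i.i.d. samples. Their sizes are deterministic, $n_C\ge n_T\to\infty$, and $n_T^r/n_C\to\theta\in(0,\infty)$ for some $r\ge1$.

**Assumption 3 (Outcomes).** Treatment is unconfounded, and $Y_i=f_{Z_i}(X_i)+\epsilon_i$ with $f_0\in\mathcal H^s$ and $f_1$ bounded and measurable. Given $(X_i,Z_i)$, the error has mean zero, variance at least $\sigma_{\min}^2>0$, and a uniformly bounded absolute moment of order $2+\delta$ for some $\delta\in(0,1]$.

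The densities are unknown and are not assumed smooth. The error variances may depend on both covariates and treatment.

### 2.2 Estimand and the Estimator

The estimand is $\tau=E[f_1(X)-f_0(X)\mid Z=1]$. We consider estimators
$$\hat\tau(w)=\frac1{n_T}\sum_{t\in\mathcal T}Y_t-\frac1{n_T}\sum_{j\in\mathcal C}w_jY_j .$$

**Definition 1.** A *nonnegative weighting rule* gives, for each sample size, finite weights $w_j\ge0$ that are measurable functions of $\mathbf X$.

No normalization or locality is imposed. The matching procedures of Meng et al. form the following subclass.

**Definition 2.** A *local matching rule* is a nonnegative weighting rule with $w_j=\sum_tw_{jt}$, where $(w_{jt})_j$ is a probability vector supported on a matched set $\mathcal C_t\subset\mathcal C$, and where $r(\mathcal C_t)=\max_{j\in\mathcal C_t}|X_j-X_t|$ satisfies
$$P\big(n_C^{1/k}r(\mathcal C_t)>u\big)\le C_1e^{-C_2u^k}\qquad(u>0)$$
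for some constants $C_1,C_2>0$.

We write
$$h=n_C^{-1/k},\qquad H=n_T^{-1/k},\qquad \rho_n=h^2H^{s-2},\qquad \beta=\frac{2r+s-2}{k}.$$
Thus $h\le H$ are the spacings of the two samples, and $\rho_n\asymp n_T^{-\beta}$. Positive constants $c,C$ may change from line to line. They never depend on the sample sizes or on the weighting rule.

## 3 The Inference Problem

The estimation error is $\hat\tau-\tau=B_n(f_0,w)+E_n+P_n$, where
$$B_n(f,w)=\frac1{n_T}\Big(\sum_tf(X_t)-\sum_jw_jf(X_j)\Big),\qquad E_n=\frac1{n_T}\Big(\sum_t\epsilon_t-\sum_jw_j\epsilon_j\Big),$$
and $P_n=n_T^{-1}\sum_t(f_1-f_0)(X_t)-\tau$. A standard error accounts for $E_n+P_n$. This section bounds the remaining term from below.

### 3.1 The Bias Term Given the Design

The worst-case bias given the design is a standard criterion for choosing weights and building bias-aware intervals (Kallus, 2020; Armstrong and Kolesár, 2021).

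**Proposition 1 (Conditional lower bound).** Under Assumptions 1 and 2, for every $\varepsilon>0$ there is $c>0$ such that, with probability at least $1-\varepsilon$,
$$\inf_{w\ge0}\ \sup_{f\in\mathcal H^s}|B_n(f,w)|\ge c\rho_n .$$

*Proof:* See Appendix A.

The proof places a parabolic well of width about $H$ around each isolated treated unit. Smoothness permits curvature $H^{s-2}$. The well can therefore dip to depth $h^2H^{s-2}$ while remaining nonnegative at every control. Testing positive operators on quadratics goes back to Korovkin (1960). Huang et al. (2026) use data-dependent bumps for a different positivity bound, in Gaussian approximation.

### 3.2 The Bias Term for a Fixed Population

Proposition 1 does not rule out a central limit theorem, because its test function is chosen after the design is seen. For a response surface fixed in advance, the errors might average out. The next lemma is the main step in showing that they cannot be made to do so.

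**Lemma 2 (A separating prior).** Suppose Assumption 2 holds. Let $\bar p_0,\bar p_1$ satisfy Assumption 1, and let $0<\eta\le1/2$. For all large $n_T$ there is a prior on triples $(p_0,p_1,g)$, with $p_0,p_1$ densities, $|p_z/\bar p_z-1|\le\eta$ and $g\in\eta\mathcal H^s$, that has the following property.

Draw a triple from the prior, then draw the design from $(p_0,p_1)$. With probability tending to one, the posterior mean $\bar g(y)=E[g(y)\mid\mathbf X]$ satisfies
$$\bar g(X_j)\ge0\ \text{ for all }j\in\mathcal C,\qquad \frac1{n_T}\sum_t\bar g(X_t)\le-\rho_n^-,\tag{1}$$
where $\rho_n^-=\rho_n\exp(-C\sqrt{\log n_C})$ and $C=C(k,s,\kappa,\eta)$.

*Proof:* See Appendix B.

The prior couples $g$ to small perturbations of both densities, so that its posterior mean has wells at the observed treated points. Cellwise priors are standard in semiparametric lower bounds (Robins et al., 2009), and Aronow and Lopatto (2026) use moment matching under rough designs. Our construction uses polynomial extrapolation to prescribe the sign of a posterior mean at every sample point.

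**Theorem 3 (Lower bound for nonnegative weights).** Suppose Assumption 2 holds, and let $w$ be any nonnegative weighting rule.

(a) For all large $n_T$,
$$\sup_{p_0,p_1,f_0}E|B_n(f_0,w)|\ge\rho_n\exp\big(-C\sqrt{\log n_C}\big),$$
where the supremum is over Assumption 1 and $f_0\in\mathcal H^s$.

(b) Suppose $\beta\le1/2$. There is one data generating process satisfying Assumptions 1 and 3, with continuous densities, $f_1=f_0$ and standard normal errors, such that
$$\limsup_{n_T\to\infty}P\big(|\hat\tau(w)-\tau|>n_T^{-\alpha}\big)=1\qquad\text{for every }\alpha>\beta .$$

*Proof.* For (a), apply Lemma 2 with $\bar p_0=\bar p_1=1$ and $\eta=\min(1/2,1-1/\kappa)$, so that the prior is supported on the model. Because $w$ is a function of the design, $E[B_n(g,w)\mid\mathbf X]=B_n(\bar g,w)$. On the event (1), nonnegativity of the weights gives $B_n(\bar g,w)\le-\rho_n^-$. By Jensen's inequality, the prior average of $E|B_n(g,w)|$ is at least $(1-o(1))\rho_n^-$. Enlarging $C$ proves (a). Part (b) is proved in Appendix C. ∎

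## 4 The Matching Estimator

### 4.1 Proposed Weights

Suppose convex weights reproduce $X_t$ exactly, as local synthetic controls aim to do (Che et al., 2024). For $f(x)=|x|^2$ they leave the error
$$\sum_jw_{jt}f(X_j)-f(X_t)=\sum_jw_{jt}|X_j-X_t|^2 .$$
These errors all have the same sign. We instead reproduce a slightly displaced point $X_t+b_t$. The displacements are chosen jointly, so that their first-order effects cancel the interpolation errors of nearby treated units. The rule uses $s$, but not $\kappa$. Ties are broken in a fixed order.

**Step 1: Matched sets.** Let $v_0,\dots,v_k$ be the unit vertices of a regular simplex centered at the origin, and let $\Pi$ be Euclidean projection onto $\mathbb X$. Let $R_t$ be the smallest $R\in\{h,2h,4h,\dots\}$ for which each point $\Pi(X_t+Rv_i)$ has a control within distance $R/(2k)$. The set $\mathcal C_t$ consists of the control nearest to each of these $k+1$ points. In particular, $r(\mathcal C_t)\le2R_t$.

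**Step 2: Weights within a set.** Call $t$ *interior* if $\operatorname{dist}(X_t,\partial\mathbb X)\ge R_t$, and *boundary* otherwise. A boundary unit receives equal weights on $\mathcal C_t$, and we set $b_t=0$.

For an interior unit, the projection has no effect. The regular simplex has inradius $1/k$, so comparing support functions shows that the matched controls span a simplex containing the ball of radius $R_t/(2k)$ about $X_t$. Let $w_{jt}(b)$ be the barycentric coordinates of $X_t+b$ in this simplex. They are affine in $b$ and nonnegative for $|b|\le R_t/(2k)$.

For both kinds of unit, write
$$I_t(f,b)=\sum_jw_{jt}(b)f(X_j)-f(X_t).$$

**Step 3: Balance within a cube.** For a dyadic cube $Q$ of side $\ell\ge H$, write $t\in Q$ when $X_t\in Q$. Consider the following linear system in the displacements of its interior units:
$$\sum_{t\in Q}I_t(q,b_t)=0\qquad\text{for every polynomial }q\text{ of degree at most }d.\tag{2}$$
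Call $Q$ *admissible* if $2R_t\le\ell$ for all $t\in Q$, the system is solvable, and its solution of least Euclidean norm has $|b_t|\le R_t/(2k)$ for all $t\in Q$. For that solution, define
$$D_Q=\frac1\ell\sum_{t\in Q,\ \mathrm{interior}}R_t^2+\sum_{t\in Q,\ \mathrm{boundary}}R_t,\qquad \Gamma(Q)=\ell^{s-1}\Big(D_Q+\sum_{t\in Q}|b_t|\Big).$$

**Step 4: Choice of cubes.** Choose a partition of $\mathbb X$ into admissible cubes that minimizes $\sum_Q\Gamma(Q)$, and set $w^*_{jt}=w_{jt}(b_t)$. If no such partition exists, use $b_t=0$ throughout. The minimization is a recursion over a tree of at most $2n_T$ cubes.

Several ingredients have precedents. Abadie and L'Hour (2021) obtain synthetic controls supported on simplices. Ben-Michael et al. (2022) pool imbalance across treated units. The least-norm adjustment is a form of calibration (Deville and Särndal, 1992).

### 4.2 The Bias Rate and the Central Limit Theorem

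**Theorem 4 (Attaining the bound).** Under Assumptions 1 and 2, $w^*$ is a local matching rule with $|\mathcal C_t|\le k+1$, and
$$\sup_{f\in\mathcal H^s}|B_n(f,w^*)|=O_p(\rho_n),\qquad \frac1{n_T}\sum_t|b_t|=O_p(h^2/H),\qquad \sum_j(w_j^*)^2=O_p(n_T).$$
These bounds are uniform over the densities in Assumption 1.

*Proof:* See Appendix D.

The first bound matches Proposition 1 with no logarithmic loss. Nonlocal nonnegative weights thus offer no improvement in order over local matching.

**Corollary 5 (The dimension threshold).** Under Assumption 2, some nonnegative weighting rule satisfies $\hat\tau-\tau=O_p(n_T^{-1/2})$ for every data generating process obeying Assumptions 1 and 3 if and only if
$$k\le4r+2s-4 .$$

*Proof.* The condition is $\beta\ge1/2$. For $w^*$ we have $E[E_n^2\mid\mathbf X]\le Cn_T^{-2}\big(n_T+\sum_j(w_j^*)^2\big)=O_p(1/n_T)$ and $P_n=O_p(n_T^{-1/2})$. Hence $\hat\tau(w^*)-\tau=O_p(n_T^{-\min(\beta,1/2)})$. If $\beta<1/2$, apply Theorem 3(b) with $\beta<\alpha<1/2$. ∎

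The proof also shows that $w^*$ has the best possible error exponent among nonnegative rules when $k$ is above the threshold.

We now turn to confidence intervals. Put $\hat Y_t(0)=\sum_jw^*_{jt}Y_j$. The total variance estimator of Meng et al. is
$$\hat V=\frac1{n_T}\sum_t\big(Y_t-\hat Y_t(0)-\hat\tau\big)^2+\frac{S^2}{n_T}\sum_j\Big[(w_j^*)^2-\sum_t(w_{jt}^*)^2\Big].$$
Here $S^2$ averages the sample variances of the control outcomes within the sets with $|\mathcal C_t|>1$, with weights proportional to $|\mathcal C_t|$. We set $S^2=0$ if there are no such sets.

**Theorem 6 (Inference without bias correction).** Suppose Assumptions 1–3 hold, $r>1$, and $k<4r+2s-4$. Then
$$\frac{\sqrt{n_T}\,\big(\hat\tau(w^*)-\tau\big)}{\hat V^{1/2}}\xrightarrow{d}N(0,1).$$

*Proof:* See Appendix E. The argument does not use the limit theorems of Meng et al.

### 4.3 Comparison with the Holzmann and Meister (2024) Estimator

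Local polynomial matching has error $O_p(n_T^{-1/2}+n_C^{-s/k})$. Holzmann and Meister (2024, Theorem 2) prove this for targets away from the boundary, and Viel et al. (2025) treat the boundary.

The rate can also be checked directly in our model. Choose small balls in the unit cube such that any choice of one point per ball admits unique polynomial interpolation of degree $d$, with uniformly bounded Lagrange polynomials. For each $t$, take the smallest dyadic cube of side $L_t\ge h$ that contains $X_t$ and has a control in each rescaled ball. Interpolate these controls at $X_t$.

With probability tending to one, $\mathbb X$ itself qualifies, so these cubes exist. As in Step 1 of Appendix D, $L_t/h$ has exponential tails and the number of overlapping pairs of matched sets is $O_p(n_T)$. Each unit has bounded absolute weights and interpolation error at most $CL_t^s$. This gives the stated rate.

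The two classes compare as follows.

| Control weights | Worst-case conditional bias | $\sqrt{n_T}$-consistency throughout the model |
|---|---|---|
| Nonnegative, best rule | exact order $n_C^{-2/k}n_T^{-(s-2)/k}$ | if and only if $k\le4r+2s-4$ |
| Signed, local polynomial | $O_p(n_C^{-s/k})$ | if $k\le2rs$ |

The dimension limits differ by $2(r-1)(s-2)$. For example, with $s=4$ and $n_C\asymp n_T^2$, nonnegative weights reach exactly 12 covariates, while signed weights reach 16.

## 5 Extending the Lower Bound to Other Estimators

Theorem 3 uses nothing about how the weights are computed from the design. It therefore covers stable balancing weights (Zubizarreta, 2015), kernel balancing over the simplex, and matching or odds weighting on an estimated propensity score. Tuning parameters may be chosen in any way that does not use outcomes.

It also constrains bias corrections that are linear in the control outcomes, such as least squares adjustment.

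**Corollary 7 (Negative weights are necessary).** Suppose Assumption 2 holds and $k>4r+2s-4$. Let $w$ be a rule with real-valued weights, depending only on the design, that is $\sqrt{n_T}$-consistent for every data generating process obeying Assumptions 1 and 3. Under one such process,
$$\limsup_{n_T\to\infty}P\big(\min_jw_j<0\big)=1 .$$

*Proof.* Apply Theorem 3(b) to the positive parts $w^+$, with $\beta<\alpha<1/2$. Along a subsequence, with probability tending to one, the error of $\hat\tau(w^+)$ exceeds $n_T^{-\alpha}$ and the error of $\hat\tau(w)$ does not. On that event $w\ne w^+$. ∎

## 6 Conclusion

With unknown densities bounded above and below and a response surface of smoothness $s\ge2$, nonnegative outcome-blind weights can achieve $\sqrt{n_T}$-consistency up to dimension $4r+2s-4$, and no further. A local matching rule reaches this limit.

The lower bound concerns estimators that weight all treated units equally, and it does not apply when the propensity score is known or assumed smooth. We have not determined whether a centered normal limit is attainable at $k=4r+2s-4$, or whether the subpolynomial factor in Theorem 3(a) is needed. The constants in the construction grow quickly with $k$, and we make no claim about its finite-sample performance.

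# Appendix

## A Proof of Proposition 1

We first record a scaling fact. Suppose that smooth functions $\varphi_i$ have all derivatives of orders $0,\dots,d+1$ bounded by $L$. Suppose also that $\ell\le1$ and that the functions $\varphi_i((\cdot-x_i)/\ell)$ have disjoint supports. Then
$$\ell^s\sum_i\varphi_i\big((\cdot-x_i)/\ell\big)\in CL\,\mathcal H^s.\tag{3}$$
Indeed, derivatives of order $m\le d+1$ are bounded by $L\ell^{s-m}$. Increments of derivatives of order $d$ are therefore at most $CL\min(\ell^{s-d},\ell^{s-d-1}|x-y|)\le CL|x-y|^{s-d}$.

Fix $a\in(0,1)$. Call $t$ *isolated* if no other treated unit lies within $2aH$ of $X_t$ and no control lies within $ah$. A given unit fails to be isolated with probability at most $Ca^k$. For $a$ small enough, Markov's inequality shows that at least half the treated units are isolated with probability at least $1-\varepsilon$.

Let $\chi\ge0$ be smooth and supported in the open unit ball, with $\chi(0)=1$. Define
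$$f(x)=c(aH)^{s-2}\sum_{t\ \mathrm{isolated}}\chi\Big(\frac{x-X_t}{aH}\Big)\big(|x-X_t|^2-a^2h^2\big).$$
Since $h\le H$, (3) gives $f\in\mathcal H^s$ for small $c$. The function is nonnegative at every control. It equals $-ca^s\rho_n$ at isolated treated units and zero at the other treated units. Thus $B_n(f,w)\le-ca^s\rho_n/2$ for all $w\ge0$. ∎

## B Proof of Lemma 2

Constants in this appendix may depend on $\eta$.

**Step 1: Two grids.** Put
$$N=\big\lceil2\sqrt{\log n_C}\big\rceil,\qquad \lambda=e^{-\sqrt{\log n_C}},\qquad \varrho=\frac1{2\kappa^2}.$$
Let $\ell$ and $\ell'$ be the largest integer powers of two not exceeding $\lambda H$ and $\varrho\lambda h/16$, respectively. Then $\ell'\le\varrho\ell/8$. Partition $\mathbb X$ into *large* cubes $Q$ of side $\ell$, and partition these into *small* cubes $A$ of side $\ell'$.

For a cube $Q$ of either size, its *core* $Q^\circ$ is the concentric cube scaled by $\varrho$, and $Q^{\circ\circ}$ is the concentric cube scaled by $\varrho/2$. Under either $\bar p_z$, the core carries at most half the mass of the cube.

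Extend a bounded function $\varphi$ from the core of a large cube to the whole cube by
$$\mathcal E_Q\varphi=\varphi\ \text{ on }Q^\circ,\qquad \mathcal E_Q\varphi=-\frac{\int_{Q^\circ}\varphi\,\bar p_1}{\int_{Q\setminus Q^\circ}\bar p_1}\ \text{ on }Q\setminus Q^\circ .$$
This map is linear, does not increase the supremum norm, and satisfies $\int_Q(\mathcal E_Q\varphi)\bar p_1=0$. Define $\mathcal E_A$ for small cubes in the same way, using $\bar p_0$. Put $\phi_A=\mathcal E_A1$. Then $1-\phi_A$ vanishes on $A^\circ$ and lies in $[1,2]$ on the rest of $A$.

**Step 2: An extrapolation kernel.** Let $\eta'=\eta/(k+3)$, and let $\mathsf P_i$ be the Legendre polynomials. Define
$$K(z,\xi)=\sum_{i=0}^N(2i+1)\,\mathsf P_i(z/\eta')\,\mathsf P_i(\xi/\eta').$$
If $\xi$ is uniform on $[-\eta',\eta']$, orthogonality gives
$$E[K(z,\xi)q(\xi)]=q(z)\qquad\text{for all }z\text{ and all polynomials }q\text{ of degree at most }N.\tag{4}$$
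We have $|\mathsf P_i|\le1$ on $[-1,1]$, and Laplace's integral gives $|\mathsf P_i(z)|\le(1+2|z|)^i$ on $\mathbb C$. Hence
$$|K(z,\xi)|\le(N+1)^2(1+2|z|/\eta')^N\qquad(z\in\mathbb C,\ |\xi|\le\eta').\tag{5}$$
Put $\Lambda=\max_{|\xi|\le\eta'}|K(-1,\xi)|$, so that $1\le\Lambda\le C^N$. For vectors with coordinates $0,\dots,k+2$, put $\mathbf K(z,\zeta)=\prod_iK(z_i,\zeta_i)$.

**Step 3: The prior.** Draw a scalar $\xi_A$ for each small cube and a vector $\zeta_Q\in\mathbb R^{k+3}$ for each large cube. All coordinates are independent and uniform on $[-\eta',\eta']$.

For $x$ in a large cube $Q$ with center $c_Q$, write $\tilde x=(x-c_Q)/(\ell\sqrt k)$, so that $|\tilde x|\le1/2$. Define
$$e_\xi(x)=\Lambda^{-1}\sum_{A\subset Q}\mathbf 1_{A^{\circ\circ}}(x)\,K(-1,\xi_A),$$
$$m_Q(x;z,\xi)=1+\mathcal E_Q\Big[z_0+\sum_{i=1}^kz_i\tilde x_i+z_{k+1}|\tilde x|^2+z_{k+2}e_\xi\Big](x).$$
Set
$$p_0=\bar p_0\,(1+\xi_A\phi_A)\ \text{ on }A,\qquad p_1=\bar p_1\,m_Q(\cdot\,;\zeta_Q,\xi)\ \text{ on }Q .$$
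Both integrate to one. Since $|e_\xi|\le1$, both satisfy $|p_z/\bar p_z-1|\le\eta$.

We will extrapolate to the following parameter values, which lie outside the support of the prior:
$$z(y)=\big(|\tilde y|^2-1,\,-2\tilde y,\,1,\,0\big)\quad(y\in Q),\qquad z^*=(-1,0,\dots,0).$$
At these values $m_Q$ does not depend on $\xi$. For $x\in Q^\circ$,
$$m_Q(x;z(y))=\frac{|x-y|^2}{k\ell^2},\qquad m_Q(x;z^*)=0.\tag{6}$$
For $x\in Q\setminus Q^\circ$, both quantities lie in $[1,2]$.

Let $\chi_Q$ be a rescaling of one fixed smooth function, with $0\le\chi_Q\le1$, equal to one on $Q^{\circ\circ}$ and supported in the interior of $Q^\circ$. For $y\in Q$ define
$$g(y)=a\ell^s\chi_Q(y)\Big[\mathbf K(z(y),\zeta_Q)-\gamma\,\partial_{z_{k+2}}\mathbf K(z^*,\zeta_Q)\Big],\qquad \gamma=\frac{\varrho^2\ell'^2}{16k\ell^2N2^N}.$$
The bracket is a polynomial in $\tilde y$. By (5) and Cauchy's estimates, it is bounded by $C^N$ on the complex polydisc of radius two. Its derivatives in $\tilde y$ up to order $d+1$ are then bounded by $C^N$ for $|\tilde y|\le1/2$. By (3), we can choose $a=C^{-N}$ so that
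$$g\in\eta\mathcal H^s,\qquad |g|\le\ell^s\chi_Q\ \text{ on }Q,\qquad a\ell^s\sum_QW_Q\chi_Q\in\eta\mathcal H^s\ \text{ whenever all }|W_Q|\le1.\tag{7}$$

**Step 4: Typical designs.** The following bounds hold for every draw from the prior. The probability that some large cube contains more than $N$ treated units is at most
$$\ell^{-k}(2\kappa n_T\ell^k)^{N+1}\le2\kappa n_T(2\kappa\lambda)^N .$$
This tends to zero because $\lambda^N\le n_C^{-2}$. The same calculation shows that, with probability tending to one, no small cube contains more than $N$ controls.

Call a treated unit *exposed* if it lies in $Q^{\circ\circ}\cap A^{\circ\circ}$ for its own cubes $A\subset Q$, it is the only treated unit in $Q$, and $A$ contains no control.

The small cubes inside $Q^{\circ\circ}$ fill a volume of at least $(\varrho\ell/4)^k$. So the union of the sets $Q^{\circ\circ}\cap A^{\circ\circ}$ has volume at least $(\varrho^2/8)^k$. The expected number of treated units that share their large cube with another treated unit, or their small cube with a control, is at most $C\lambda n_T=o(n_T)$. Hence at least $cn_T$ units are exposed, with probability tending to one.

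Let $\mathcal A_n$ be the event that both occupancy bounds and this count hold. We work on $\mathcal A_n$ from now on.

**Step 5: The posterior mean.** The likelihood is proportional to $\prod_Q\big[L_Q(\zeta_Q,\xi)\prod_{A\subset Q}L_A(\xi_A)\big]$, where
$$L_Q(z,\xi)=\prod_{t\in Q}m_Q(X_t;z,\xi),\qquad L_A(\xi_A)=\prod_{j\in\mathcal C:\,X_j\in A}\big(1+\xi_A\phi_A(X_j)\big).$$
The blocks $(\zeta_Q,(\xi_A)_{A\subset Q})$ are therefore independent under the posterior. Also, $L_Q$ has degree at most $N$ in $z$, and $L_A$ has degree at most $N$.

Let $\nu$ be the law of $\xi$ given the control covariates only. Under $\nu$ the $\xi_A$ are independent, with densities proportional to $L_A$. Applying (4) in each coordinate of $\zeta_Q$ gives
$$E[\mathbf K(z,\zeta_Q)\mid\mathbf X]=E_\nu L_Q(z,\xi)/M_Q\qquad\text{for all }z .$$
Here $M_Q>0$ is the mean of $L_Q(\zeta_Q,\xi)$ when $\zeta_Q$ has its prior law and, independently, $\xi\sim\nu$.

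This is an identity between polynomials in $z$, so it can be differentiated. For $y\in Q$ we obtain
$$\bar g(y)=\frac{a\ell^s\chi_Q(y)}{M_Q}\big[F_Q(y)-\gamma\Psi_Q\big],$$
where
$$F_Q(y)=\prod_{t\in Q}m_Q(X_t;z(y)),\qquad \Psi_Q=\sum_{t\in Q}E_\nu\big[(\mathcal E_Qe_\xi)(X_t)\big]\prod_{t'\in Q,\ t'\ne t}m_Q(X_{t'};z^*).$$
By (6), $F_Q$ is nonnegative and vanishes at every treated point in the core. Moreover, $|\Psi_Q|\le N2^N$, so
$$\gamma|\Psi_Q|\le\frac{(\varrho\ell'/4)^2}{k\ell^2}\le1.\tag{8}$$

**Step 6: Signs.** We show that $\bar g\ge0$ at all controls and $\bar g\le0$ at all treated units. Since $\bar g$ vanishes outside the cores, we need only consider points in some $Q^\circ$. There are three cases.

*No treated unit lies in $Q^\circ$.* Then $F_Q\ge1$, so (8) gives $\bar g\ge0$ on $Q$.

*At least two treated units lie in $Q^\circ$.* Every term of $\Psi_Q$ then has a zero factor. So $\bar g$ is nonnegative on $Q$ and vanishes at its treated points.

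*Exactly one treated unit $t$ lies in $Q^\circ$.* Then $\Psi_Q$ is a positive multiple of $E_\nu e_\xi(X_t)$. Let $A$ be the small cube containing $X_t$. By (4),
$$E_\nu e_\xi(X_t)=\Lambda^{-1}\mathbf 1_{A^{\circ\circ}}(X_t)\,\frac{L_A(-1)}{EL_A(\xi_A)},$$
where the denominator is a prior mean and is positive.

The product $L_A(-1)=\prod_j(1-\phi_A(X_j))$ is nonnegative, and it vanishes if $A^\circ$ contains a control. Hence $\Psi_Q\ge0$, which gives $\bar g(X_t)\le0$. If $\Psi_Q=0$, then $\bar g\ge0$ on $Q$. If $\Psi_Q>0$, then $X_t\in A^{\circ\circ}$ and $A^\circ$ contains no control, so every control is at distance at least $\varrho\ell'/4$ from $X_t$. For each control $j$ in $Q$, (6) and (8) then give
$$F_Q(X_j)\ge\frac{|X_j-X_t|^2}{k\ell^2}\ge\gamma\Psi_Q .$$
This proves the claim about signs.

For an exposed unit, $L_A\equiv1$, $\Psi_Q=1/\Lambda$, $M_Q\le2$ and $\chi_Q(X_t)=1$. Therefore
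$$\frac1{n_T}\sum_t\bar g(X_t)\le-\frac{c\,a\ell^s\gamma}{\Lambda}\le-C^{-N}\ell^{s-2}\ell'^2\le-C^{-N}\lambda^s\rho_n .$$
The definitions of $N$ and $\lambda$ now give (1). ∎

## C Proof of Theorem 3(b)

Throughout, $f_1=f_0=f$, so $\tau=0$. The errors are standard normal and independent of everything else.

**Step 1: Failure with high probability under a prior.** Fix $\alpha>\beta$, densities $\bar p_0,\bar p_1$ satisfying Assumption 1, a bounded function $\bar f$, and $\eta\in(0,1/2]$. Take the prior of Appendix B. Independently, draw $U$ uniform on $[0,1]$ and independent $W_Q$ uniform on $[-1,1]$. Set
$$f=\bar f+Ug+g',\qquad g'=a\ell^s\sum_QW_Q\chi_Q .$$
By (7), $f-\bar f\in2\eta\mathcal H^s$. We claim that, averaged over this prior,
$$P\big(|\hat\tau|\le n_T^{-\alpha}\big)\to0.\tag{9}$$

Condition on the errors and on a design in $\mathcal A_n$. Then $\hat\tau$ is a constant plus $UB_n(g,w)+B_n(g',w)$. The variables $U$, $(W_Q)$ and $g$ remain independent, and the first two keep their prior laws. Define
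$$\mu_Q=\frac1{n_T}\sum_t\chi_Q(X_t),\qquad \omega_Q=\frac1{n_T}\sum_jw_j\chi_Q(X_j),\qquad \Sigma^2=\sum_Q(\mu_Q-\omega_Q)^2 .$$
Choose $\alpha'\in(\beta,\alpha)$. Note that $a=n_T^{-o(1)}$ and $\rho_n^-=n_T^{-\beta-o(1)}$.

Suppose first that $\ell^s\Sigma\ge n_T^{-\alpha'}$. The variable $B_n(g',w)$ is a sum of independent uniform variables. It is therefore log-concave, with standard deviation $a\ell^s\Sigma/\sqrt3$. A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). The conditional probability in (9) is thus at most $2\sqrt3\,n_T^{\alpha'-\alpha}/a$, which tends to zero.

Suppose instead that $\ell^s\Sigma<n_T^{-\alpha'}$. On $\mathcal A_n$ we have $\sum_Q\mu_Q^2\le N/n_T$. Posterior independence across cubes and (7) give
$$\operatorname{Var}\big(B_n(g,w)\mid\mathbf X\big)\le\ell^{2s}\sum_Q(\mu_Q+\omega_Q)^2\le\ell^{2s}\Big(2\Sigma^2+\frac{8N}{n_T}\Big)\le2n_T^{-2\alpha'}+8Nn_T^{-1-2s/k}.$$
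This is $o((\rho_n^-)^2)$, because $\alpha'>\beta$ and $\beta\le1/2$. The posterior mean of $B_n(g,w)$ is at most $-\rho_n^-$. By Chebyshev's inequality, $|B_n(g,w)|\ge\rho_n^-/2$ with conditional probability tending to one. On that event, integrating over $U$ bounds the probability in (9) by $4n_T^{-\alpha}/\rho_n^-$, which tends to zero.

Both bounds are uniform over the conditioning, so (9) holds.

**Step 2: One fixed process.** Let $\Theta$ be the set of triples $(p_0,p_1,f)$ with continuous densities satisfying Assumption 1 and $f\in\mathcal H^s$. It is complete in the supremum metric, since $\mathcal H^s$ is closed under uniform limits by the Arzelà–Ascoli theorem. For rational $\alpha>\beta$ and integers $M\ge1$, define
$$\mathcal O_{\alpha,M}=\Big\{\vartheta\in\Theta:\ P_\vartheta\big(|\hat\tau|>n_T^{-\alpha}\big)>1-1/M\ \text{ for some }n_T\ge M\Big\}.$$
At a fixed sample size, the law of the data is continuous in total variation under $L^1$ changes of the densities and uniform changes of $f$. Hence $\mathcal O_{\alpha,M}$ is open.

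To see that it is dense, shrink any point of $\Theta$ slightly toward $(1,1,0)$, obtaining $(\bar p_0,\bar p_1,\bar f)$. For all small $\eta$, we have $\bar p_z\pm\kappa\eta\in[1/\kappa,\kappa]$ and $\bar f\in(1-2\eta)\mathcal H^s$. By (9), for some $n_T\ge M$ a draw $(p_0,p_1,f)$ from the prior satisfies the strict inequality defining $\mathcal O_{\alpha,M}$.

The densities of this draw may be discontinuous. Replace each $p_z-\bar p_z$ by its periodic convolution with a narrow continuous probability kernel. The result is continuous, has integral zero, is bounded by $\kappa\eta$, and is as close as we wish to the original in $L^1$. The strict inequality therefore persists. We have found a point of $\mathcal O_{\alpha,M}$ within $2\kappa\eta$ of $(\bar p_0,\bar p_1,\bar f)$.

By Baire's theorem, the countably many sets $\mathcal O_{\alpha,M}$ have a common point. This point satisfies (b) for rational $\alpha>\beta$, and hence for all $\alpha>\beta$. ∎

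## D Proof of Theorem 4

**Step 1: Radii and reuse.** A ball of radius $x\le\sqrt k$ centered in $\mathbb X$ meets $\mathbb X$ in volume at least $(x/\sqrt k)^k$, and a larger ball contains $\mathbb X$. Given $X_t$, a trial value $R$ therefore fails with probability at most $(k+1)\exp(-c(R/h)^k)$. Consequently,
$$P(R_t>uh\mid X_t)\le Ce^{-cu^k}\qquad(u>0).\tag{10}$$
Thus $w^*$ is a local matching rule.

If $\mathcal C_t$ and $\mathcal C_{t'}$ intersect, then $|X_t-X_{t'}|\le4\max(R_t,R_{t'})$. For $t\ne t'$, the point $X_{t'}$ is independent of $(X_t,R_t)$, so
$$P(\mathcal C_t\cap\mathcal C_{t'}\ne\emptyset)\le C\,ER_t^k\le C/n_C.\tag{11}$$
Let $\Omega_n$ count the ordered pairs $t\ne t'$ whose matched sets intersect. Then $E\Omega_n\le Cn_T^2/n_C$, and $\sum_j(w_j^*)^2\le n_T+\Omega_n=O_p(n_T)$.

By (10), $E[R_t\mathbf 1\{R_t>x\}\mid X_t]\le Che^{-cx/h}$ for $x\ge0$. The distance from $X_t$ to $\partial\mathbb X$ has density at most $2k\kappa$. Integrating over this distance gives
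$$E\sum_{t\ \mathrm{boundary}}R_t\le Cn_Th^2.\tag{12}$$

**Step 2: The cost bounds the bias.** Let $Q$ be a dyadic cube of side $\ell$ with $2R_t\le\ell$ for all $t\in Q$. Let $Q^+$ be the intersection of $\mathbb X$ with the concentric cube of side $3\ell$. It is convex and contains all controls matched to units in $Q$. Define the seminorm
$$\|\varphi\|_Q=\sup_{Q^+}|\nabla\varphi|+\ell\operatorname{Lip}_{Q^+}(\nabla\varphi).$$
For an interior unit in $Q$ and $|b|\le R_t/(2k)$, the weights are convex with barycenter $X_t+b$. Taylor's theorem gives
$$|I_t(\varphi,b)-\nabla\varphi(X_t)\cdot b|\le2\|\varphi\|_QR_t^2/\ell.\tag{13}$$
For a boundary unit, $|I_t(\varphi,0)|\le2\|\varphi\|_QR_t$. Hence, whenever all $|b_t|\le R_t/(2k)$,
$$\Big|\sum_{t\in Q}I_t(\varphi,b_t)\Big|\le\|\varphi\|_Q\Big(2D_Q+\sum_{t\in Q}|b_t|\Big).\tag{14}$$

Let $f\in\mathcal H^s$, and let $q$ be its Taylor polynomial of degree $d$ at the center of $Q$. Since $s\ge2$, we have $\|f-q\|_Q\le C\ell^{s-1}$. On an admissible cube, (2) removes the contribution of $q$. Applying (14) to $f-q$ shows that the weights of any admissible partition satisfy
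$$\sup_{f\in\mathcal H^s}|B_n(f,w)|\le\frac C{n_T}\sum_Q\Gamma(Q),\qquad \sum_t|b_t|\le H^{1-s}\sum_Q\Gamma(Q).\tag{15}$$
The second inequality uses $\ell\ge H$. It remains to exhibit an admissible partition of cost $O_p(n_T\rho_n)$.

**Step 3: Good cubes.** By scaling and equivalence of norms in finite dimension, $\|q\|_Q\le C_0\sup_Q|\nabla q|$ for polynomials of degree at most $d$, with $C_0=C_0(k,d)$. Divide $Q$ into $J^k$ equal subcubes, where $J=\lceil2C_0\sqrt k\rceil$. For each $q$, consider a subcube whose closure contains a maximizer of $|\nabla q|$. Throughout that subcube,
$$|\nabla q|\ge\|q\|_Q/(2C_0).\tag{16}$$

Write $u=\ell/H\ge1$, so that $n_T\ell^k=u^k$ and $h/\ell\le1/u$. Call $Q$ *good* if the following three conditions hold.

1. Each subcube contains at least $u^k/(2\kappa J^k)$ treated units, and $Q$ contains at most $2\kappa u^k$.
2. Every $t\in Q$ has $R_t\le u^{1/4}h$.
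3. At most $4k\kappa u^{k-3/4}$ treated units in $Q$ lie within $u^{1/4}h$ of $\partial\mathbb X$.

The count in condition 3 has mean at most $2k\kappa u^{k-3/4}$. Chernoff bounds apply to conditions 1 and 3. By (10), condition 2 fails with probability at most $Cu^k\exp(-cu^{k/4})$. Thus
$$P(Q\text{ is not good})\le C\exp(-cu^{1/4}).\tag{17}$$

**Step 4: Large good cubes are admissible.** Let $Q$ be good with $u\ge u_0$, where $u_0$ is a sufficiently large constant. Then $R_t/\ell\le u^{-3/4}\le1/2$ for $t\in Q$. Every boundary unit in $Q$ is counted in condition 3, so
$$D_Q\le Cu^{k+1/2}h^2/\ell+Cu^{k-1/2}h\le Cu^{k-1/2}h.\tag{18}$$

For an interior unit, write $I_t(q,b)=I_t(q,0)+G_tq\cdot b$. The vector $G_tq$ is linear in $q$. Comparing (13) at $b=0$ and at $|b|=R_t/(2k)$ gives
$$|G_tq-\nabla q(X_t)|\le8k\|q\|_QR_t/\ell\le8ku^{-3/4}\|q\|_Q .$$
For large $u_0$, the subcube in (16) contains at least $cu^k$ interior units, and each has $|G_tq|\ge\|q\|_Q/(4C_0)$. Therefore
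$$\sum_{t\in Q,\ \mathrm{interior}}|G_tq|^2\ge cu^k\|q\|_Q^2.\tag{19}$$

So $\sum_tG_tq\cdot G_tq'$ is an inner product on polynomials of degree at most $d$, modulo constants. By (14), the linear functional $q\mapsto-\sum_{t\in Q}I_t(q,0)$ is bounded by $2D_Q\|q\|_Q$. Let $q^*$ represent it in this inner product. Then $b_t=G_tq^*$ solves (2). This solution lies in the row space of the system, so it has least norm.

Taking $q=q^*$ in (19) gives $\|q^*\|_Q\le CD_Qu^{-k}$. By (18),
$$|b_t|\le CD_Qu^{-k}\le Cu^{-1/2}h\le R_t/(2k)$$
once $u_0$ is large. Hence $Q$ is admissible. By condition 1, $\sum_{t\in Q}|b_t|\le CD_Q$, so $\Gamma(Q)\le C\ell^{s-1}D_Q$.

**Step 5: A partition of small cost.** Start from $\mathbb X$, and split a cube whenever all its dyadic children are good and have $u\ge u_0$. Call the final cubes *leaves*. A leaf with $u\ge2u_0$ has a child that is not good. By (17), any given cube with $u\ge u_0$ is therefore a leaf with probability at most $C\exp(-cu^{1/4})$.

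Put $\ell_*=H^{1-1/s}$. Let $\mathcal G_n$ be the event that every dyadic cube of side at least $\ell_*/2$ is good. By (17),
$$P(\mathcal G_n^c)\le Cn_T\exp\big(-cH^{-1/(4s)}\big)\to0 .$$
On $\mathcal G_n$, for large $n_T$, every leaf is good, has $u\ge u_0$, and has side at most $\ell_*$. The leaves then form an admissible partition.

There are $n_Tu^{-k}$ cubes of side $uH$. Summing over the dyadic levels, with conditions 1 and 2, gives
$$E\Big[\mathbf 1_{\mathcal G_n}\sum_{Q\ \mathrm{leaf}}\ell^{s-2}\sum_{t\in Q,\ \mathrm{interior}}R_t^2\Big]\le C\sum_un_Tu^{-k}\,(uH)^{s-2}\,u^{k+1/2}h^2\,e^{-cu^{1/4}}\le Cn_T\rho_n .$$
On $\mathcal G_n$, the boundary terms contribute at most $C\ell_*^{s-1}\sum_{t\ \mathrm{boundary}}R_t$. Since $\ell_*^{s-1}=H^{s-2+1/s}\le H^{s-2}$, this is $O_p(n_T\rho_n)$ by (12).

The leaves thus have total cost $O_p(n_T\rho_n)$, and the minimizing partition costs no more. The theorem follows from (15). ∎

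## E Proof of Theorem 6

Since $r>1$, we have $h/H\to0$ and $\Omega_n=o_p(n_T)$.

**Step 1: Removing the displacements.** Let $w^0_{jt}=w_{jt}(0)$. These weights depend only on $X_t$ and the control covariates. Put $\Delta_t=\sum_j|w^*_{jt}-w^0_{jt}|$, which is zero for boundary units.

For an interior unit, the weights are affine in $b$ and form a probability vector whenever $|b|\le R_t/(2k)$. Hence $\Delta_t\le\min(2,4k|b_t|/R_t)$. Since $R_t\ge h$, Theorem 4 gives
$$\sum_t\Delta_t^2=O_p(n_Th/H)=o_p(n_T).$$

Write $Y_t-\hat Y_t(0)-\tau=\psi_t-I_t(f_0,b_t)-e_t$, where
$$\psi_t=Y_t-f_0(X_t)-\tau-\sum_jw^0_{jt}\epsilon_j,\qquad e_t=\sum_j(w^*_{jt}-w^0_{jt})\epsilon_j .$$
Because $\beta>1/2$, we have $\sum_tI_t(f_0,b_t)=-n_TB_n(f_0,w^*)=o_p(\sqrt{n_T})$. Also $\sum_tI_t(f_0,b_t)^2\le C\sum_tR_t^2=o_p(n_T)$. Independence of the errors gives
$$E\Big[\sum_te_t^2\,\Big|\,\mathbf X\Big]\le C\sum_t\Delta_t^2,\qquad E\Big[\Big(\sum_te_t\Big)^2\,\Big|\,\mathbf X\Big]\le C\Big(\sum_t\Delta_t^2+4\Omega_n\Big).$$
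Both bounds are $o_p(n_T)$.

**Step 2: Conditioning on the controls.** Let $\mathcal F_n$ be generated by the covariates and errors of the controls. Given $\mathcal F_n$, the $\psi_t$ are i.i.d. Their conditional variance $V_n$ is at least $\sigma_{\min}^2$.

Their conditional mean is $m_n=-\sum_j\bar w_j\epsilon_j$, where $\bar w_j=E[w^0_{jt}\mid\mathcal F_n]$ depends only on the control covariates. For $t\ne t'$, conditional independence and (11) give
$$Em_n^2\le C\,E\sum_j\bar w_j^2=C\,E\sum_jw^0_{jt}w^0_{jt'}\le C/n_C=o(1/n_T).$$

Jensen's inequality for the convex weights gives $E|\psi_t|^{2+\delta}\le C$. The conditional moment of this order is therefore $O_p(1)$, and so is $V_n$. Applying the Berry–Esseen bound for $2+\delta$ moments and the weak law of large numbers, both conditionally on $\mathcal F_n$, yields
$$\frac{\sum_t(\psi_t-m_n)}{\sqrt{n_TV_n}}\xrightarrow{d}N(0,1),\qquad \frac1{n_T}\sum_t(\psi_t-m_n)^2-V_n\xrightarrow{p}0 .$$
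With Step 1, this gives $\sqrt{n_T}(\hat\tau-\tau)/\sqrt{V_n}\xrightarrow{d}N(0,1)$.

**Step 3: The variance estimator.** The first term of $\hat V$ equals
$$\frac1{n_T}\sum_t\big(Y_t-\hat Y_t(0)-\tau\big)^2-(\hat\tau-\tau)^2 .$$
By Steps 1 and 2 and the Cauchy–Schwarz inequality, this is $V_n+o_p(1)$.

The second term of $\hat V$ lies between zero and $S^2\Omega_n/n_T$. Since $E[S^2\mid\mathbf X]\le C$, it is $o_p(1)$. Hence $\hat V/V_n\xrightarrow{p}1$, and Slutsky's theorem completes the proof. ∎
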